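# Local Stability of Downstream-Flow Consensus over Acyclic Networks: A Twelve-Supplier Threshold and a Convergent Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an acyclic flow network, the largest congestion is minimal whenever the maximum downstream flows of all suppliers agree. Coraggio, Jafarpour, Bullo and di Bernardo proved this and proposed a heuristic law that steers these quantities to their average. We ask whether the consensus is stable under that law when supply bounds are inactive. With at most 11 suppliers, every regular (nondegenerate) consensus is locally stable, for all trees, capacities and demands. For every larger number of suppliers, there is a path network whose only consensus is regular and unstable. We determine exactly which eigenvalues can occur. It follows that no single linear compensator, common to all suppliers, works on every network. We also show that the law can overload a network whose optimal congestion is arbitrarily small. Finally, we give a pairwise law that, with exact flow information, respects supply bounds, never increases the largest congestion, and converges exponentially on every tree.

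## 1 Introduction

#### Problem description and motivation

In a radial power grid or a similar distribution network, the suppliers determine all edge flows by the way they share the demand. The *minimax flow problem* asks for a sharing that minimizes the largest ratio of flow to capacity. Coraggio, Jafarpour, Bullo and di Bernardo [1] assigned to each supplier its *maximum downstream flow* (MDF), the largest such ratio that can be reached from it by following the flow. They proved that equal MDFs imply optimality. They then let each supplier lower its output at a rate proportional to the excess of its MDF over the average. This *average law* is presented in [1] as a heuristic and performs well on a benchmark microgrid.

The law resembles linear consensus, but an MDF is not a state that its supplier controls alone. It depends on the total output on one side of an edge, including suppliers that do not sense that edge. We therefore ask: *on which networks is the consensus of the MDFs stable, and what can happen when it is not?*

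#### Literature on minimax and fair flows

Centralized algorithms are available for minimax flows [2] and for their lexicographic refinement [3, 4]. The decentralized controllers of [5] approach fair flows through $p$-norm minimization, but they actuate the individual edges. Here only the suppliers are actuated.

Balancing two worst-case quantities by bilateral transfers is an idea from cooperative game theory, due to Stearns [6] and, in continuous time, Billera [7]. Such transfers reach the lexicographic optimum in certain games [8]. Section 7 borrows this idea.

#### Literature on stability with unknown gains

Stability for all capacities is a problem of $D$-stability type; see [9] for a survey and [10] for rank-one perturbations of singular M-matrices. The mechanism found below is the accumulation of phase along a cascade, familiar from the secant criterion [11]. Testing identical controllers one network eigenvalue at a time goes back at least to [12]. We know of no stability analysis of the average law.

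#### Contributions

1. We prove that 12 is the smallest number of suppliers for which a regular consensus can be unstable (Theorem 5.3).
2. We show that the eigenvalues at regular consensus states of depth at most $h\ge2$ fill exactly the sector $|\arg s|>\pi/h$ (Theorem 6.1). This rules out a universal linear compensator common to all suppliers (Corollary 6.2).
3. We construct large networks on which the average law itself causes an overload, starting arbitrarily close to an arbitrarily safe optimum (Theorem 6.3).
4. We give a Lipschitz law that, with exact flow information, converges from every feasible state to the lexicographic optimum under supply bounds (Theorem 7.2).

The closest work is [1], which contains no convergence result for its controller. Its optimality theorem is unaffected by our examples, and we use it. Relative to [6–8], the new features of item 4 are the explicit exponential rate and the setting of flows with bounded supplies.

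## 2 Review of flow networks

#### Notation

We write $\mathrm i$ for the imaginary unit, $a^+=\max\{a,0\}$, and $\max\varnothing=0$. The closed disc with diameter $[0,1]$ and its upper half without the origin are
$$\mathbb D=\{z:\operatorname{Re}z\ge|z|^2\},\qquad \mathbb D^+=\{z\in\mathbb D: z\ne0,\ \operatorname{Im}z\ge0\}.$$
Both sets are convex. If $z\in\mathbb D^+$, then $\arg z\in[0,\pi/2)$ and $|z|\le\cos\arg z$.

#### Flow networks

Let $(\mathcal V,\mathcal E)$ be a tree with $n\ge2$ *suppliers*; the other vertices are *consumers*. Each edge has a capacity $c_{uv}=c_{vu}>0$.

Branches without suppliers carry fixed flows and are excluded in [1] from both the cost and the MDFs. We delete them and move their demand to the vertex where they were attached. Thus all leaves are suppliers, and every vertex $v$, supplier or not, has a demand $d_v\ge0$. A *path network* is one for which this reduced tree is a path.

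#### Flows

A *state* is a supply vector $m\in\mathbb R^n$ with $\sum_i m_i=\sum_v d_v$. The flow $f_{uv}=-f_{vu}$ is the total supply minus the total demand on the side of $\{u,v\}$ that contains $u$. The signed *congestion* and the cost are
$$x_{uv}=f_{uv}/c_{uv},\qquad J(m)=\max_{\{u,v\}\in\mathcal E}|x_{uv}|.$$
A value $J\ge1$ represents a fault.

#### Maximum downstream flows

An edge is *downstream* of a vertex if it lies on a path of positive flows starting at that vertex. Following flows backwards shows that every edge with nonzero flow is downstream of a supplier. The MDF $\phi_i$ is the largest congestion downstream of $i$. A *consensus* is a state at which all suppliers have the same MDF. The common value is then $J$.

**Theorem 2.1 ([1, Theorem 4.6]).** *Every consensus minimizes $J$.*

## 3 Problem formulation

### 3.1 The average law

For a gain $k>0$, the average law is
$$\dot m_i=-k(\phi_i-\phi_{\rm avg}),\qquad \phi_{\rm avg}=\frac1n\sum_j\phi_j, \tag{3.1}$$
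where $i,j$ range over the suppliers. This is the controller of [1, Section 6.2] when the MDFs are known exactly and no supplier is at a bound. We assume both conditions in Sections 4–6. Estimator and grid dynamics are treated in Section 8.

### 3.2 Regular consensus states

Let $m^*$ be a consensus with value $J^*>0$. Call an edge *active* if its congestion is $J^*$, and orient it along its flow. The components left after deleting the active edges are the *cells*.

**Definition 3.1 (Regular consensus).** The consensus $m^*$ is *regular* if

1. no edge has zero flow;
2. every supplier has exactly one active edge downstream;
3. exactly one cell, the *root* $O$, has no outgoing active edge.

Conditions 1 and 2 make the MDFs of the suppliers affine near $m^*$. Condition 3 is automatic for demands outside finitely many hyperplanes. Indeed, a cell with no outgoing active edge contains no supplier, so its demand is $J^*$ times the capacity of its boundary. Two such cells would impose a linear relation on the demands.

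Contracting the cells gives a tree. Counting its edges shows that every cell $K\ne O$ has exactly one outgoing active edge, which points towards $O$. By condition 2, this edge determines the MDF of precisely the suppliers in $K$. Let $g_K\ge1$ be their number, let $c_K$ be the capacity of the edge, and define the *rate*
$$\lambda_K=kg_K/c_K .$$
We write $\operatorname{ch}K$ for the children of $K$. The *depth* of the consensus is the largest number of active edges between a cell and $O$.

**Problem 3.2.** Determine the numbers of suppliers, and the depths, for which every regular consensus is stable under (3.1).

## 4 Characteristic equation of the average law

Near a regular consensus, let $\mu=m-m^*$. Let $J^*+y_K$ be the congestion of the active edge leaving $K$, and put $u_K=c_Ky_K$ and $\bar y=\frac1n\sum_Kg_Ky_K$. Flow conservation gives
$$\sum_{i\in K}\mu_i=u_K-\sum_{L\in\operatorname{ch}K}u_L\quad(K\neq O),\qquad \sum_{K\in\operatorname{ch}O}u_K=0. \tag{4.1}$$
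Since $\phi_i=J^*+y_K$ for $i\in K$, the law (3.1) yields the exact linear system
$$\dot u_K-\sum_{L\in\operatorname{ch}K}\dot u_L=-kg_K(y_K-\bar y). \tag{4.2}$$
The *modes* are the eigenvalues of (4.2) on the invariant hyperplane given by the second equation in (4.1).

If all modes have negative real part, then $y$ and $\dot\mu$ decay exponentially. In that case $m^*$ is Lyapunov stable, and nearby solutions converge exponentially to a consensus.

Conversely, a mode $s\ne0$ with eigenvector $y$ gives the solution
$$\mu_i(t)=-\operatorname{Re}\Big(\frac ks(y_K-\bar y)e^{st}\Big),\qquad i\in K, \tag{4.3}$$
whose congestion deviations are $\operatorname{Re}(y_Ke^{st})$. If $\operatorname{Re}s>0$ and $y$ is small, this solution is valid for $t\le0$ and tends to $0$ as $t\to-\infty$. Hence $m^*$ is unstable.

For $s\notin(-\infty,0]$, define recursively
$$z_K=\frac{s}{s+\lambda_K},\qquad R_K=g_K+\sum_{L\in\operatorname{ch}K}z_LR_L,\qquad F(s)=\sum_{K\in\operatorname{ch}O}z_KR_K .$$

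**Lemma 4.1 (Modes).** *Zero is not a mode. A number $s\notin(-\infty,0]$ is a mode if and only if $F(s)=0$. In that case an eigenvector is*
$$y_K=(1-z_K)R_K/g_K. \tag{4.4}$$

*Proof.* For $s=0$, (4.2) forces all $y_K$ to be equal, and (4.1) forces them to vanish.

For $s\notin(-\infty,0]$, the eigenvector equations read
$$u_K=z_K\Big(\sum_{L\in\operatorname{ch}K}u_L+g_K\frac{k\bar y}{s}\Big).$$
By induction from the leaves, $u_K=z_KR_K\,k\bar y/s$. An eigenvector therefore has $\bar y\ne0$, and (4.1) gives $F(s)=0$.

Conversely, let $F(s)=0$ and set $u_K=z_KR_Kk/s$, which is (4.4). This vector lies in the hyperplane and satisfies the eigenvector equations of (4.2) with $1$ in place of $\bar y$. Summing these equations over $K$ gives $0=\sum_Kg_K(y_K-1)$, so indeed $\bar y=1$. ∎

**Lemma 4.2 (Realization).** *Take any rooted tree whose root has at least two children, any integers $g_K\ge1$, any rates $\lambda_K>0$, and any $J^*>0$. These data arise from a regular consensus of some network. It is a path network if the root has two children and every other cell has at most one.*

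*Proof.* Fix $q>0$. A *passive* edge will have flow $q$ and capacity $4q/J^*$.

The root is a single consumer. For each other $K$, take a row of $g_K$ suppliers, each joined to the next by a passive edge. The last supplier sends the flow $J^*c_K$ to a consumer $v_K$ through an edge of capacity $c_K=kg_K/\lambda_K$. If $K\in\operatorname{ch}O$, then $v_K$ is the root. Otherwise $v_K$ is a new consumer, which also receives a passive edge from the first supplier of the parent row.

Give each consumer a demand equal to its inflow, and define $m^*$ by conservation. No flow leaves a consumer, so $m^*$ is a regular consensus with the required data. ∎

We will use two further properties of this construction.

- Equation (4.2) does not involve $q$. It stays exact as long as the passive flows lie in $(0,2q)$ and the active congestions are at least $J^*/2$.
- Raising the demand $d_i$ at a supplier raises $m_i^*$ by the same amount and changes nothing else. We can thus make $m^*$ positive and as large as we wish.

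Our path examples have a *long arm*, whose cell next to the root has rate $\lambda_0$, and a *short arm*, consisting of one supplier with rate $\lambda'$. Let $R$ denote $R_K$ for the first cell of the long arm. It does not depend on $\lambda_0$ or $\lambda'$.

**Lemma 4.3 (Placing a mode).** *Let $\operatorname{Im}s>0$ and $\operatorname{Im}R>0$. If*
$$\lambda'=-\frac{\operatorname{Im}\big((1+R)s\big)}{\operatorname{Im}R},\qquad \lambda_0=\frac{|R|^2\operatorname{Im}s+\operatorname{Im}(\bar Rs)}{\operatorname{Im}R} \tag{4.5}$$
*are positive, then $s$ is a mode for these rates.*

*Proof.* The equation $F(s)=0$ is $s+\lambda_0=-R(s+\lambda')$. As $R$ is not real, it has exactly one real solution $(\lambda_0,\lambda')$. Taking imaginary parts, before and after multiplying by $\bar R$, gives (4.5). ∎

## 5 The twelve-supplier threshold

Label the edges of a rooted tree on $p$ vertices with *multipliers* in $\mathbb D$. Let $w_v$ be the product of the multipliers between the root and $v$, so that $w_{\rm root}=1$. We call $\sum_vw_v$ a *tree sum of order $p$*. It is an *upper* tree sum if all multipliers lie in $\mathbb D^+$.

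We use $t_0=0$ and the following constants, all of which are exact decimals.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $a_j$ | 1 | 1.5 | 1.85 | 2.15 | 2.4 | 2.65 | 2.95 | 3.4 | 4.4 |
| $t_j$ | 0 | 0.167 | 0.717 | 1.596 | 2.822 | 4.249 | 5.671 | 6.888 | 7.95 |

For $j=2,\dots,8$, substitution shows that
$$t_{j+1}\ge\frac{(a_{j+1}-1)^2}{a_{j+1}}\Big(1+\frac{t_j}{2a_{j+1}-2-a_j}\Big). \tag{5.1}$$
The denominators $2a_{j+1}-2-a_j$ are $0.2,\ 0.45,\ 0.65,\ 0.9,\ 1.25,\ 1.85,\ 3.4$. The right-hand sides, rounded up, are $0.7167,\ 1.5953,\ 2.8219,\ 4.2487,\ 5.6705,\ 6.8873,\ 7.9499$.

**Lemma 5.1 (Real part of a tree sum).** *A tree sum $S$ of order $p\le10$ satisfies $\operatorname{Re}S\ge1-t_{p-1}/4$.*

*Proof.* Choose $v$ minimizing $\operatorname{Re}w_v$. Keep the path from the root to $v$, and reattach all other vertices as a chain below $v$ with multipliers $1$. This does not increase $\operatorname{Re}S$. It therefore suffices to treat chains, that is, $S_1=1$ and $S_{j+1}=1+z_jS_j$ with $z_j\in\mathbb D$.

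We claim that
$$|S_j-a_j|^2\le a_jt_j\qquad(1\le j\le9). \tag{5.2}$$
This is trivial for $j=1$. For $j=2$ it follows from $|z_1-\frac12|\le\frac12$.

Assume (5.2) for some $2\le j\le8$. Write $a=a_j$, $r=\sqrt{a_jt_j}$, $b=a_{j+1}-1$, $z=z_j$ and $\kappa=a(2b-a)>0$. Since $\operatorname{Re}z\ge|z|^2$, we have $|za-b|^2\le b^2-\kappa|z|^2$. By the Cauchy–Schwarz inequality,
$$|S_{j+1}-a_{j+1}|\le r|z|+\sqrt{b^2-\kappa|z|^2}\le b\sqrt{1+r^2/\kappa}.$$
By (5.1), the square of the last expression is at most $a_{j+1}t_{j+1}$. This proves (5.2).

Finally, for $1\le j\le9$,
$$\operatorname{Re}(z_jS_j)\ge a_j|z_j|^2-\sqrt{a_jt_j}\,|z_j|\ge-t_j/4.\qquad∎$$

**Lemma 5.2 (Nonvanishing).** *An upper tree sum of order at most $11$ is not zero.*

*Proof.* Write an upper tree sum as $S=1+\sum_Lz_LS_L$, where the $S_L$ are the sums of the subtrees below the root.

If the order is at most $6$, then $\arg S\in[0,\pi/2)$. Indeed, $\operatorname{Re}S>0$ by Lemma 5.1. By induction each $z_LS_L$ has argument in $[0,\pi)$, so $\operatorname{Im}S\ge0$.

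Now let the order be at most $11$. If every $S_L$ has order at most $6$, then all terms of $S$ are nonzero and have argument in $[0,\pi)$. Hence $S\ne0$.

Otherwise one subtree sum, say $S_1$, has order $p\in\{7,8,9,10\}$. Then $S=W+z_1S_1$, where $W$ is an upper tree sum of order at most $11-p\le4$. Thus $\operatorname{Im}W\ge0$ and $\operatorname{Re}W\ge1-t_{10-p}/4$. Let $\alpha=\arg z_1$. Using $|z_1|\le\cos\alpha$ and $1-t_{p-1}/4<0$, we obtain
$$
\begin{aligned}
\operatorname{Re}(e^{-\mathrm i\alpha}S)&=\cos\alpha\operatorname{Re}W+\sin\alpha\operatorname{Im}W+|z_1|\operatorname{Re}S_1\\
&\ge\cos\alpha\,\Big(2-\frac{t_{10-p}+t_{p-1}}4\Big).
\end{aligned}
$$
The four values of $t_{10-p}+t_{p-1}$ are $4.966,\ 5.838,\ 6.888$ and $7.95$. All are less than $8$, so $S\neq0$. ∎

These lemmas lead to the main result.

**Theorem 5.3 (Threshold).** *Consider the average law (3.1) with any gain $k>0$.*

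*(i) If $n\le11$, every regular consensus is Lyapunov stable, and solutions starting near it converge exponentially to a consensus.*

*(ii) For every $n\ge12$, there is a path network with $n$ suppliers whose only consensus is regular and unstable.*

*(iii) For every $n\ge12$, there is a path network with $n$ suppliers whose only consensus has, in each of its neighborhoods, periodic solutions along which $J$ does not converge to its minimum.*

*Proof.* (i) By Lemma 4.1 and conjugation, it suffices to show that $F(s)\ne0$ when $s\ne0$, $\operatorname{Re}s\ge0$ and $\operatorname{Im}s\ge0$. For such $s$, the identity $1/z_K=1+\lambda_K/s$ shows that $z_K\in\mathbb D^+$.

Replace each non-root cell $K$ by a chain of $g_K$ vertices with multipliers $1$. This exhibits every $R_K$ as an upper tree sum with one vertex per supplier.

Let $K_0$ have the smallest rate among the children of $O$. For any other child $K$, put $\tau=\lambda_{K_0}/\lambda_K\in(0,1]$. Then
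$$z_K/z_{K_0}=\tau+(1-\tau)z_K\in\mathbb D^+.$$
Consequently
$$F(s)/z_{K_0}=R_{K_0}+\sum_{K\in\operatorname{ch}O,\ K\ne K_0}(z_K/z_{K_0})R_K$$
is an upper tree sum of order $n$. It is nonzero by Lemma 5.2.

(ii), (iii) Use Lemma 4.2 with one supplier per cell. Starting from the root, give the $n-1$ cells of the long arm the rates
$$\lambda_0,\ 1,\ 1,\ \tfrac12,\ \tfrac12,\ \tfrac13,\ \eta,\dots,\eta .$$
At $s=\mathrm i$ and $\eta=0$,
$$
\begin{aligned}
R&=1+\frac{1+\mathrm i}2+\frac{\mathrm i}2+\frac{-1+2\mathrm i}5+\frac{-8+6\mathrm i}{25}+(n-6)\frac{-9+3\mathrm i}{25}\\
&=-1.18+2.36\,\mathrm i+(n-12)(-0.36+0.12\,\mathrm i).
\end{aligned}
$$
So $\operatorname{Re}R<-1$ and $\operatorname{Im}R>0$. The rates (4.5) are
$$\lambda'=-\frac{1+\operatorname{Re}R}{\operatorname{Im}R}>0,\qquad\lambda_0=\frac{|R|^2+\operatorname{Re}R}{\operatorname{Im}R}>0 .$$
For $n=12$ they equal $9/118$ and $49/20$.

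By continuity, Lemma 4.3 applies for all small $\eta>0$ and all $s$ near $\mathrm i$. Choosing $\operatorname{Re}s>0$ gives an unstable regular consensus. Choosing $s=\mathrm i$ makes the small solutions (4.3) periodic. By (4.4), the congestion of the short arm then oscillates about $J^*$ with nonzero amplitude.

It remains to prove uniqueness. By Theorem 2.1, every consensus has $J=J^*$. We show, starting at the far end of the long arm, that every edge that is active at $m^*$ again has congestion $J^*$.

Consider a supplier not adjacent to the root, and assume the claim for those farther out. The passive edge behind it, if any, has congestion $J^*/4$ and ends at a consumer with no outflow. Suppose the edge ahead of it had signed congestion below $J^*$. Then the passive edge entering the next consumer would carry more than $q$, so no flow from our supplier could continue beyond that consumer. Its MDF would be below $J^*$, a contradiction.

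Finally, the two edges at the root carry a fixed total, and neither has congestion above $J^*$. Both therefore have congestion $J^*$. All flows, and hence all supplies, agree with those of $m^*$. ∎

**Remark 5.4 (Equal capacities).** Instability does not require unequal capacities. In Lemma 4.2, take the complete binary tree of depth $7$ with $g_K=1$, $\lambda_K=k$ and $q=J^*/4$. Then every capacity is $1$, and $F=\sum_{j=1}^7(2z)^j$ with $z=s/(s+k)$. This vanishes at $z=\frac12e^{2\pi\mathrm i/7}$. Since $\cos(2\pi/7)>\frac12$, the mode $s=kz/(1-z)$ has positive real part.

## 6 Modes of larger networks

**Theorem 6.1 (Exact spectral region).** *Let $h\ge2$. The modes of all regular consensus states of depth at most $h$ form exactly the set*
$$\{s\ne0:\ \pi/h<|\arg s|\le\pi\}.$$
*Each of these numbers occurs on a path network. In particular, depth at most $2$ guarantees stability for every $n$, and depth $3$ does not.*

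*Proof.* By conjugation, let $\theta=\arg s\in[0,\pi]$. Expanding $F$ gives a positive combination of products of between $1$ and $h$ factors $z_K$. If $\theta=0$, all these products are positive. If $0<\theta\le\pi/h$, each factor has argument in $(0,\theta)$, so $\operatorname{Im}F(s)>0$. In both cases $s$ is not a mode.

Two suppliers joined to one consumer by edges of capacity $c$ have the mode $-k/c$. This covers $\theta=\pi$.

Let $\pi/h<\theta<\pi$ and $\ell=h-1$. Let the long arm consist of its first cell followed by $\ell$ cells of a common rate $\lambda$. Put $M$ suppliers in the last cell and one in each of the others. With $z=s/(s+\lambda)$,
$$R=1+z+\dots+z^{\ell-1}+Mz^\ell .$$
As $\lambda$ ranges over $(0,\infty)$, $\arg z$ increases from $0$ to $\theta$. Since $\ell\theta>\pi-\theta$, we can choose $\lambda$ so that
$$\pi-\theta<\ell\arg z<\pi. \tag{6.1}$$
Then $\operatorname{Im}z^\ell>0$ and $\operatorname{Im}(z^\ell s)<0$. For all large $M$, it follows that $\operatorname{Im}R>0$ and that both rates in (4.5) are positive. Lemma 4.3 completes the proof. ∎

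The average law applies the transfer function $k/s$ to the consensus error. One might hope to restore stability by a filter or by proportional and derivative action.

**Corollary 6.2 (No universal compensator).** *Let $H$ be any nonconstant real rational transfer function. There is a path network with a regular consensus $m^*$ at which the loop*
$$m_i-m_i^*=-H(d/dt)\,(\phi_i-\phi_{\rm avg})$$
*has an exponentially growing mode.*

*Proof.* By the open mapping theorem, there is $s_0$ with $\operatorname{Re}s_0>0$ at which $H$ is finite and not real. By Theorem 6.1, $\sigma=k/H(s_0)$ is a mode of some path network. Let $y$ be its eigenvector, and put $e_i=y_K-\bar y$ for $i\in K$.

The supply deviation $-ke/\sigma=-H(s_0)e$ produces the consensus error $e$. Hence $\mu(t)=-\operatorname{Re}(H(s_0)e\,e^{s_0t})$ solves the loop equations near $m^*$. ∎

The instability need not remain small.

**Theorem 6.3 (Faults caused by the controller).** *For every $\varepsilon\in(0,1)$, there is a path network with a regular consensus $m^*>0$ and a solution of (3.1) on $(-\infty,0]$ such that*
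$$J(m^*)=\varepsilon,\qquad\lim_{t\to-\infty}m(t)=m^*,\qquad J(m(0))>1,$$
*and $0.8\,m^*<m(t)<1.2\,m^*$ for all $t\le0$. The number of suppliers depends on $\varepsilon$.*

*Proof.* Choose $\ell\ge3$ so large that $\theta=\pi/\ell$ satisfies $\exp(-\frac\pi2\cot\theta)\le\varepsilon/2$. Use the construction of Theorem 6.1 with $h=\ell+1$, $s=e^{\mathrm i\theta}$ and $J^*=\varepsilon$. Since $\ell\theta=\pi$, condition (6.1) holds for all large $\lambda$. Fix such a $\lambda>2/\varepsilon$.

Let $K^*$ be the parent of the last cell. In (4.4),
$$y_{K^*}=(1-z)(1+Mz).$$
Since $\operatorname{Re}s>0$, we have $|z|<1$ and $|1-z_K|\le1$ for all $K$. Thus the entries of the last cell and of the short arm have modulus at most $1$. All remaining entries have modulus at most $M|z|^2+\ell$. Therefore
$$\limsup_{M\to\infty}\ \max_{K\ne K^*}\frac{|y_K|}{|y_{K^*}|}\le\frac{|z|}{|1-z|}=\frac1\lambda<\frac\varepsilon2 .$$
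Fix a large $M$ and rescale the eigenvector so that $y_{K^*}=1$ and $|y_K|\le\varepsilon/2$ for $K\ne K^*$.

Along (4.3), the active edge of $K^*$ has congestion
$$\varepsilon+e^{t\cos\theta}\cos(t\sin\theta).$$
For $t\le0$, the second term can be negative only if $t<-\pi/(2\sin\theta)$, and then its modulus is at most $\varepsilon/2$. So all active congestions stay at least $\varepsilon/2$ for $t\le0$.

On this interval $\mu(t)$ is bounded, independently of $q$ and of the demands at the suppliers. Choose $q>\sup_{t\le0}\sum_i|\mu_i(t)|$. The passive flows then stay in $(0,2q)$, so (4.3) solves the nonlinear law (3.1). Choose the demands at the suppliers so large that $|\mu_i(t)|<0.2\,m_i^*$. At $t=0$, the active edge of $K^*$ has congestion $1+\varepsilon$. ∎

## 7 A globally convergent pairwise law

We now impose the supply bounds of [1], and we drop all regularity assumptions. Let $\mathcal P_0$ be the set of states with $m^{\min}\le m\le m^{\max}$, assumed nonempty.

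### 7.1 Control law

We replace the MDF by a quantity that also records a direction. For a supplier $j$, set $\psi_{jj}=0$ and
$$\psi_{uj}=\max\{x_{uv},\psi_{vj}\},$$
where $v$ is the neighbor of $u$ on the path to $j$. Thus $\psi_{ij}$ is the largest congestion directed from $i$ towards $j$ on the path between them. Like the MDF, it is computed by a recursion between neighbors, now with $n$ numbers per vertex.

Let $\bar c$ be an upper bound on the capacities. Supplier $i$ hands production over to supplier $j$ at the rate $r_{ij}$, where
$$
\begin{aligned}
r_{ij}&=k\Big(\min\big\{\bar c\,(\psi_{ij}-\psi_{ji}),\ m_i-m_i^{\min},\ m_j^{\max}-m_j\big\}\Big)^+,\\
\dot m_i&=\sum_{j\ne i}(r_{ji}-r_{ij}).
\end{aligned}\tag{7.1}
$$
As in (3.1), the quantities in the law are assumed to be known exactly.

### 7.2 Convergence

We recall the standard construction of the lexicographic optimum (compare [3]). Put $\mathcal E_0=\varnothing$. While $\mathcal E_l\ne\mathcal E$, let
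$$J_l=\max_{e\notin\mathcal E_l}|x_e|,\qquad\tau_l=\min_{\mathcal P_l}J_l,\qquad\mathcal P_{l+1}=\operatorname*{arg\,min}_{\mathcal P_l}J_l .$$
Form $\mathcal E_{l+1}$ by adding to $\mathcal E_l$ the edges with $|x_e|=\tau_l$ throughout $\mathcal P_{l+1}$.

Averaging points of $\mathcal P_{l+1}$ gives a point at which all edges outside $\mathcal E_{l+1}$ have $|x_e|<\tau_l$. Hence $\mathcal E_{l+1}\ne\mathcal E_l$, and the $\tau_l$ decrease strictly. By convexity, the flows on $\mathcal E_l$ are constant on $\mathcal P_l$. The process therefore ends with a single state $m^{\rm lex}$, with flows $f^{\rm lex}$. By induction,
$$\mathcal P_{l+1}=\{m\in\mathcal P_0:\ f_e=f_e^{\rm lex}\text{ on }\mathcal E_l,\ \ |x_e|\le\tau_l\text{ off }\mathcal E_l\}. \tag{7.2}$$

**Lemma 7.1.** *If the path between suppliers $i$ and $j$ meets $\mathcal E_l$, then $r_{ij}=0$ on $\mathcal P_l$.*

*Proof.* Let $m\in\mathcal P_l$, and let $a<l$ be the smallest index for which the path contains an edge $e\in\mathcal E_{a+1}$. Then $m\in\mathcal P_{a+1}$, and the largest absolute congestion on the path is $\tau_a$.

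Suppose $r_{ij}>0$. Then $\psi_{ij}=\tau_a>\psi_{ji}$, and a small handover from $i$ to $j$ is feasible. It makes every absolute congestion on the path less than $\tau_a$ and changes no other flow. By (7.2), the new state lies in $\mathcal P_{a+1}$. This contradicts $e\in\mathcal E_{a+1}\setminus\mathcal E_a$. ∎

**Theorem 7.2 (Global convergence).** *On any tree, the solution of (7.1) from any $m(0)\in\mathcal P_0$ is unique and stays in $\mathcal P_0$. Along it $J$ is nonincreasing, and, with $\tau_0=\min_{\mathcal P_0}J$,*
$$J(m(t))-\tau_0\le e^{-kt}\big(J(m(0))-\tau_0\big).$$
*Moreover, $\|m(t)-m^{\rm lex}\|\le C(1+t)^{|\mathcal E|}e^{-kt}$, where $C$ depends only on the network and the controller.*

*Proof.* The vector field is globally Lipschitz and conserves $\sum_im_i$. At a bound on $m_i$, the handovers that would violate it vanish. This gives existence, uniqueness and invariance of $\mathcal P_0$.

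Put $\delta_l=\operatorname{dist}(m,\mathcal P_l)$ and $\Delta_l=J_l(m)-\tau_l$. Below, $C$ denotes constants independent of $m\in\mathcal P_0$. We prove the following bound on the upper right Dini derivative:
$$D^+\Delta_l\le-k\Delta_l+C\delta_l. \tag{7.3}$$

Take any oriented edge $(u,v)$ outside $\mathcal E_l$ with $x_{uv}=J_l(m)$, and let $c$ be its capacity. Let $A$ and $B$ be the sets of suppliers on the sides of $u$ and $v$. Then
$$c\,\dot x_{uv}=\sum_{i\in A,\,j\in B}(r_{ji}-r_{ij}).$$
Call a pair $(i,j)\in A\times B$ *free* if its path avoids $\mathcal E_l$. For a free pair, $\psi_{ij}=J_l\ge\psi_{ji}$, so $r_{ji}=0$. For the other pairs, Lemma 7.1 and Lipschitz continuity give $r_{ji}\le C\delta_l$. If $\Delta_l\le0$, this already gives $\dot x_{uv}\le-k\Delta_l+C\delta_l$.

Let $\Delta_l>0$. Decompose $f-f^{\rm lex}$, without cancellation on any edge, into path flows $b_{ij}\ge0$ from suppliers with $m_i>m_i^{\rm lex}$ to suppliers with $m_j<m_j^{\rm lex}$. Since $m^{\rm lex}$ is feasible,
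$$b_{ij}\le m_i-m_i^{\min},\qquad b_{ij}\le m_j^{\max}-m_j .$$
Also,
$$\sum_{i\in A,\,j\in B}b_{ij}=f_{uv}-f^{\rm lex}_{uv}\ge c\Delta_l .$$
A pair whose path contains $e\in\mathcal E_l$ has $b_{ij}\le|f_e-f_e^{\rm lex}|\le C\delta_l$. So the free pairs carry at least $c\Delta_l-C\delta_l$ in total.

Consider a free pair with $b_{ij}>0$. On each edge of its path, oriented from $i$ to $j$, we have $x\ge x^{\rm lex}\ge-\tau_l$. Hence $\psi_{ji}\le\tau_l$, and so $r_{ij}\ge k\min\{c\Delta_l,b_{ij}\}$. Summing gives
$$\sum_{\rm free}r_{ij}\ge k\min\Big\{c\Delta_l,\sum_{\rm free}b_{ij}\Big\}\ge kc\Delta_l-C\delta_l .$$
Again $\dot x_{uv}\le-k\Delta_l+C\delta_l$. As $J_l$ is a maximum of finitely many differentiable functions of time, (7.3) follows.

For $l=0$ we have $\delta_0=0$ and $\Delta_0\ge0$, which gives both claims about $J$.

Hoffman's bound [13] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Applied to (7.2), it gives
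$$\delta_{l+1}\le C(\delta_l+\Delta_l^+).$$
Together with (7.3), this yields $\delta_l(t)\le C(1+t)^{l-1}e^{-kt}$ for $l\ge1$, by induction. The construction ends after at most $|\mathcal E|$ steps with $\mathcal P_l=\{m^{\rm lex}\}$. ∎

In particular, (7.1) never produces a fault from a fault-free feasible state.

## 8 Application to microgrids

The instability persists in the full closed loop of [1, Section 6]. There, the flows are $f_{uv}=A_{uv}\sin(\vartheta_u-\vartheta_v)$. Consumers satisfy their power balance, and generators obey
$$D_i\dot\vartheta_i=P_i-d_i-\sum_vf_{iv},\qquad\dot P_i=-k(\hat\phi_i-\hat\phi_{\rm avg}).$$
The MDFs are estimated by
$$\dot{\hat\phi}_u=-k_\phi\Big(\hat\phi_u-\max_{v:\,f_{uv}>0}\max\{x_{uv},\hat\phi_v\}\Big).$$
The sum $\sum_iP_i$ is conserved. It fixes the synchronous frequency $\omega$, and the steady supplies are $m_i=P_i-\omega D_i$.

**Proposition 8.1 (Instability of the microgrid loop).** *Suppose a regular consensus has a mode with positive real part and no generator is at a bound. Fix any $D_i>0$, $k_\phi>0$ and $A_{uv}>|f_{uv}(m^*)|$. For all sufficiently small $k>0$, the corresponding synchronous solution, with phase differences in $(-\pi/2,\pi/2)$, is unstable.*

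*Proof.* Fix $\sum_iP_i$, and let $\mu$ be the deviation of $P$. Let $\xi$ collect the deviations of the generator phases, modulo a common rotation, and of the estimates at vertices that have an active edge downstream. By regularity, the maximum in the estimator at each such vertex is attained by a single term. These variables therefore obey a closed smooth system near the equilibrium, with linearization
$$\dot\xi=\mathbf A\xi+\mathbf B\mu,\qquad\dot\mu=k\,\mathbf C\xi .$$
The matrix $\mathbf A$ is block triangular. As in [14], its phase block is $-\operatorname{diag}(D_i)^{-1}$ times a connected Kron-reduced Laplacian, which is Hurwitz modulo rotation. Its estimator block is triangular with diagonal $-k_\phi$.

At steady state the estimates equal the MDFs. Hence $-\mathbf C\mathbf A^{-1}\mathbf B$ is the matrix of (3.1) with unit gain, and it has an eigenvalue $\sigma_0$ with $\operatorname{Re}\sigma_0>0$.

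For small $k$ and $\sigma$ near $\sigma_0$, the number $k\sigma$ is an eigenvalue of the full linearization exactly when
$$\det\big(\sigma I-\mathbf C(k\sigma I-\mathbf A)^{-1}\mathbf B\big)=0 .$$
As $k\to0$, this determinant converges locally uniformly to the characteristic polynomial of $-\mathbf C\mathbf A^{-1}\mathbf B$. By Rouché's theorem it has a zero near $\sigma_0$. ∎

Thus slowing down the controller, the usual way to separate time scales, does not remove the instability.

## 9 Conclusion

Consensus of the maximum downstream flows certifies optimality, but the average law does not always maintain it. Regular consensus states are always stable with at most 11 suppliers or with depth at most 2, and both bounds are sharp. Beyond them the law can oscillate, and on sufficiently large networks it can cause a fault. Comparing directed congestions between pairs of suppliers gives monotone global convergence on every tree, at the cost of $n$ estimates per vertex.

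#### Remaining questions

Theorem 5.3(i) is local and does not cover consensus states that are not regular. We do not know whether the average law converges globally when $n\le11$. Corollary 6.2 does not exclude gains tailored to a known network, and we have not analyzed (7.1) with estimation delays.
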